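\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\dl}{\boldsymbol{\delta}_h}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\La}{\mathbf{\Lambda}_h}
\newcommand{\Qo}{Q_h^{\circ}}
\newcommand{\bd}{{\partial\Omega}}

\title{A short error analysis of consistency enforcement for the lowest-order
weak Galerkin approximation of Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
Huang and Wang stated four error estimates for a lowest-order weak Galerkin discretization of Stokes flow
whose right-hand side is modified to make the linear system consistent.
We give a short, self-contained proof of their theorem in corrected form, on quasi-uniform simplicial meshes.
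When the boundary values are facet means, or come from a quadrature rule that is exact for affine functions,
the two first-order velocity estimates are obtained as stated, for $H^2$ velocities and without elliptic regularity.
The other two estimates are shown by counterexamples to be false as stated.
The pressure estimate needs an additional velocity term.
The second-order estimate for the element means of the velocity can lose a full order for $H^2$ velocities.
We prove it on convex domains under extra smoothness, for instance for $H^3$ velocities with the same boundary values.
Arbitrary boundary values are covered by explicit additional terms.

\section{Introduction}
\label{sec:intro}

This paper concerns the Stokes problem
\begin{equation}
\label{stokes}
\begin{cases}
-\mu\Delta\V u+\nabla p=\V f, & \text{in }\Omega,\\
\nabla\cdot\V u=0, & \text{in }\Omega,\\
\V u=\V g, & \text{on }\bd,
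\end{cases}
\end{equation}
on a bounded connected Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$ $(d=2,3)$,
with viscosity $\mu>0$, force $\V f\in L^2(\Omega)^d$, and $\int_\bd\V g\cdot\V n=0$.
The lowest-order weak Galerkin (WG) method replaces $\V g$ by a function $\V g_h$ that is constant on each boundary facet.
If the flux $\alpha_h=\int_\bd\V g_h\cdot\V n$ is nonzero, the discrete equations have no solution.
Huang and Wang \cite{HW} restore solvability by sharing this flux equally among the elements.
For $\V u\in H^2(\Omega)^d$ and $p\in H^1(\Omega)$, their main theorem \cite[Theorem 3.1]{HW} asserts,
in the notation of Section~\ref{sec:scheme}, that
\begin{align}
\|p-p_h\|&\le Ch\|\V f\|+C\mu|\alpha_h|, \tag{E1}\label{E1}\\
\|\nabla\V u-\nabla_w\V u_h\|&\le Ch\|\V u\|_2+C|\alpha_h|, \tag{E2}\label{E2}\\
\|\V u-\V u_h^\circ\|&\le Ch\|\V u\|_2+C|\alpha_h|, \tag{E3}\label{E3}\\
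\|\Qo\V u-\V u_h^\circ\|&\le Ch^2\|\V u\|_2+C|\alpha_h|. \tag{E4}\label{E4}
\end{align}

Our goal is a simpler proof of this theorem.
It cannot be proved in full as printed, because \eqref{E1} and \eqref{E4} are false,
even on a square with exact facet means as boundary values.
For the choices of $\V g_h$ named in \cite{HW} (facet means, barycenter values, and Gaussian quadrature), we prove the following.
\begin{itemize}
\item Estimates \eqref{E2} and \eqref{E3} hold as stated, and even without the term $|\alpha_h|$.
\item Estimate \eqref{E1} holds with $\|\V f\|+\mu\|\V u\|_2$ in place of $\|\V f\|$.
This gives \eqref{E1} whenever the bound $\mu\|\V u\|_2\le C\|\V f\|$ invoked in \cite{HW} is valid.
\item Estimate \eqref{E4} holds with $\|\V u\|_3$ in place of $\|\V u\|_2$ if $\V u\in H^3(\Omega)^d$ and $\Omega$ is convex.
Convexity serves only to provide the regularity of the dual problem, which \cite{HW} also uses.
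\end{itemize}
Theorem~\ref{thm:main} also treats arbitrary $\V g_h$ and a weaker smoothness assumption in the last estimate.

The proof in \cite{HW} quotes four auxiliary inequalities and a discrete inf-sup condition, mostly from \cite{WWL}.
It expands the primal and dual consistency errors into sums over facets, bounds velocity and pressure together
through a quadratic inequality, and deduces \eqref{E3} from \eqref{E4}.
The analysis of Mu, Ye, and Zhang \cite{MYZ} for $\V g=0$ uses three residual functionals and an equivalence with a mesh-dependent norm.
Here there is one residual, and one Green formula gives both its bound and the two $L^2$ estimates of the velocity.
The velocity is estimated without the pressure, and \eqref{E3} needs no dual Stokes problem.
No result on WG methods is assumed.

Most of the tools are known.
The commuting property of the weak gradient and the Green formula with an $H(\mathrm{div})$ interpolant go back to Wang and Ye \cite{WY}.
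The work closest in technique is that of Zhang and Lin \cite{ZL}, on a different WG Stokes element with zero boundary data and no lifting operator.
We adapt their use of this formula for the consistency error and the discrete Poincar\'e inequality,
as well as an orthogonality step in their duality argument.
The correction of the divergence is the usual Fortin argument; see \cite{GR}.
The Raviart--Thomas lifting of test functions is due to Linke \cite{Linke}, for the Crouzeix--Raviart element.
For that element, second-order $L^2$ convergence is known to be delicate.
It was proved in \cite{BLMS} with a richer lifting, and in \cite{LMW} with the original lifting for smoother solutions.
Our Lemma~\ref{lem:gain} plays the role of the consistency estimate of \cite{LMW};
a related cancellation between neighboring elements appears in \cite[Proposition 2.7]{LV}.
For compatible boundary data in conforming methods, see \cite{DGL,EST}.

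Section~\ref{sec:scheme} describes the scheme and its boundary values.
Section~\ref{sec:error} contains the error analysis, Section~\ref{sec:examples} the counterexamples,
and Section~\ref{sec:conclusions} the conclusions.

\section{The weak Galerkin scheme and its boundary values}
\label{sec:scheme}

Let $\mathcal T_h$ be a connected, conforming, shape-regular, quasi-uniform simplicial mesh of $\Omega$ with $N$ elements and size $h$.
We write $(\cdot,\cdot)_S$ and $\|\cdot\|_S$ for the $L^2(S)$ product and norm, $\|\cdot\|_{k,S}$ and $|\cdot|_{k,S}$
for the $H^k(S)$ norm and seminorm, and $\langle\cdot\rangle_S$ for the mean over $S$. The subscript $S=\Omega$ is omitted.
Pressures are normalized to have mean zero.
Constants $C$ are independent of $h$, $\mu$, and the data.

Besides the trace theorem and the usual inverse and Lagrange interpolation estimates \cite{BS}, we use three classical facts.
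First, the Poincar\'e and trace inequalities on an element $K$ give
\begin{equation}
\label{poincare}
\|w-\langle w\rangle_K\|_K+h^{1/2}\|w-\langle w\rangle_K\|_{\partial K}\le Ch|w|_{1,K},\qquad\forall w\in H^1(K).
\end{equation}
Second \cite[Chapter I, \S2]{GR}, for each $q\in L^2(\Omega)$ of mean zero there is $\mathcal Bq\in H_0^1(\Omega)^d$ with
\begin{equation}
\label{bogovskii}
\nabla\cdot\mathcal Bq=q,\qquad\|\mathcal Bq\|_1\le C\|q\|.
\end{equation}
Third \cite{Dauge,KO}, if $\Omega$ is convex, the solution of \eqref{stokes} with $\mu=1$ and $\V g=0$ satisfies
\begin{equation}
\label{regularity}
\|\V u\|_2+\|p\|_1\le C\|\V f\|.
\end{equation}

A member $\V v=\{\V v^\circ,\V v^\partial\}$ of the velocity space $\V V_h$ consists of a constant vector $\V v^\circ$ on each element
and a constant vector $\V v^\partial$ on each facet. It belongs to $\V V_h^0$ if $\V v^\partial=0$ on $\bd$.
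The pressure space $W_h$ consists of piecewise constants.
The operator $Q_h=\{\Qo,Q_h^\partial\}$ takes \emph{exact} means over elements and facets.

A field in $RT_0(K)=P_0(K)^d+\V xP_0(K)$ has constant divergence and a constant normal component on each facet.
These components may be prescribed freely, and they determine the field.
Let $RT_0(K)^d$ denote the matrices with rows in $RT_0(K)$.
The weak gradient $\nabla_w\V v|_K\in RT_0(K)^d$ is defined by
\begin{equation}
\label{wgrad}
(\nabla_w\V v,\tau)_K=(\V v^\partial,\tau\V n)_{\partial K}-(\V v^\circ,\nabla\cdot\tau)_K
=(\V v^\partial-\V v^\circ,\tau\V n)_{\partial K},\qquad\forall\tau\in RT_0(K)^d.
\end{equation}
The lifting $\La\V v\in H(\mathrm{div};\Omega)$ is the piecewise $RT_0$ field with normal components $\V v^\partial\cdot\V n$.
The weak divergence is
\begin{equation}
\label{wdiv}
\nabla_w\cdot\V v|_K=\frac1{|K|}\int_{\partial K}\V v^\partial\cdot\V n
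=\nabla\cdot\La\V v|_K=\langle\operatorname{tr}\nabla_w\V v\rangle_K,
\end{equation}
where the last equality is \eqref{wgrad} with $\tau=I$. In particular, $\|\nabla_w\cdot\V v\|\le\sqrt d\,\|\nabla_w\V v\|$.

The modified scheme of \cite{HW} requires the net flux out of every element to be $\alpha_h/N$.
In variational form, it seeks $\V u_h\in\V V_h$ and $p_h\in W_h$ with $\V u_h^\partial=\V g_h$ on $\bd$ and
\begin{equation}
\label{scheme}
\begin{cases}
\mu(\nabla_w\V u_h,\nabla_w\V v)-(p_h,\nabla_w\cdot\V v)=(\V f,\La\V v),\qquad\forall\V v\in\V V_h^0,\\[2pt]
\nabla_w\cdot\V u_h=r_h,\qquad\text{where } r_h|_K=\alpha_h/(N|K|).
\end{cases}
\end{equation}
Quasi-uniformity gives $\|r_h\|\le C|\alpha_h|$.

The number $\alpha_h$ records only the net flux of the error in the boundary values. To measure the whole error, set
\[
\dl=Q_h^\partial\V g-\V g_h,\qquad
\eta_h=\min\{\|\nabla_w\V z\|:\ \V z\in\V V_h,\ \V z^\partial=\dl\text{ on }\bd\}.
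\]
We call $\V g_h$ \emph{admissible} if, on each boundary facet $e$, it equals either $\langle\V g\rangle_e$ or a quadrature value
$\sum_j\omega_j\V g(\V x_j)$, where $\V x_j\in\bar e$, $\sum_j|\omega_j|\le C$, and the rule reproduces the means of affine functions.
Barycenter values and Gaussian rules are admissible.

\begin{lem}
\label{lem:data}
For any $\V g_h$, we have $|\alpha_h|+h^{1/2}\eta_h\le C\|\dl\|_\bd$.
If $\V g_h$ is admissible, then $\|\dl\|_\bd\le Ch^{3/2}\|\V u\|_2$ for $\V u\in H^2(\Omega)^d$,
and $\|\dl\|_\bd\le Ch^2\|\V u\|_3$ for $\V u\in H^3(\Omega)^d$.
\end{lem}

\begin{proof}
We have $\alpha_h=-\int_\bd\dl\cdot\V n$.
If $\V z\in\V V_h$ extends $\dl$ by zero, then \eqref{wgrad} and the inverse estimate give
$\|\nabla_w\V z\|^2=(\dl,(\nabla_w\V z)\V n)_\bd\le Ch^{-1/2}\|\dl\|_\bd\|\nabla_w\V z\|$. This proves the first claim.

For admissible $\V g_h$, the value $\dl|_e$ does not change when an affine function is subtracted from $\V u$.
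On a mesh simplex $S$ of dimension $m\le3$, the affine interpolant of $\V u$ has maximum error at most $Ch^{2-m/2}|\V u|_{2,S}$.
Taking for $S$ the element $K$ adjacent to $e$, or $e$ itself, we get
$\|\dl\|_e\le Ch^{3/2}|\V u|_{2,K}$ and $\|\dl\|_e\le Ch^2|\V u|_{2,e}$, respectively.
Square and sum, using the trace theorem for the second derivatives of $\V u$ in the latter case.
\end{proof}

\section{Error analysis of the scheme with consistency enforcement}
\label{sec:error}

In this section $\V u\in H^2(\Omega)^d$ and $p\in H^1(\Omega)$ solve \eqref{stokes}.
We write $\Pi_h=\La Q_h$ for the Raviart--Thomas interpolation, applied to matrices row by row.
The first lemma collects the consequences of definition \eqref{wgrad}.

\begin{lem}
\label{lem:basic}
Let $\V v\in\V V_h$, $\V w\in H^1(\Omega)^d$, and $\tau\in H^1(\Omega)^{d\times d}$.
Then $\nabla_wQ_h\V w$ is the elementwise $L^2$ projection of $\nabla\V w$ onto $RT_0(K)^d$,
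and $\nabla_w\cdot Q_h\V w=\Qo(\nabla\cdot\V w)$. Moreover,
\begin{gather}
(\Pi_h\tau,\nabla_w\V v)+(\nabla\cdot\tau,\V v^\circ)=(\tau\V n,\V v^\partial)_\bd,
\label{green}\\
\|\La\V v-\V v^\circ\|\le Ch\|\nabla_w\V v\|,\qquad\|\V w-\Pi_h\V w\|\le Ch|\V w|_1.
\label{lift}
\end{gather}
\end{lem}

\begin{proof}
For $\sigma\in RT_0(K)^d$, the means in $Q_h\V w$ are tested against constants in \eqref{wgrad}. Hence
\[
(\nabla_wQ_h\V w,\sigma)_K=(\V w,\sigma\V n)_{\partial K}-(\V w,\nabla\cdot\sigma)_K=(\nabla\V w,\sigma)_K,
\]
and $\sigma=I$ gives the statement on the divergence.
Since $(\Pi_h\tau)\V n$ and $\tau\V n$ have the same facet means,
\[
(\nabla_w\V v,\Pi_h\tau)_K=(\V v^\partial-\V v^\circ,\tau\V n)_{\partial K}
=(\V v^\partial,\tau\V n)_{\partial K}-(\V v^\circ,\nabla\cdot\tau)_K.
\]
Summing over $K$ gives \eqref{green}.

Let $e_i$ be the facet of $K$ opposite the vertex $\V a_i$, with outward normal $\V n_i$.
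The field $\bphi_i=|e_i|(\V x-\V a_i)/(d|K|)$ has normal component $1$ on $e_i$ and $0$ on the other facets, and $|\bphi_i|\le C$ on $K$.
The definition of $\La$, and \eqref{wgrad} tested with $\bphi_i$ in each row, give
\[
\La\V v-\V v^\circ=\sum_i\big((\V v^\partial|_{e_i}-\V v^\circ)\cdot\V n_i\big)\bphi_i,
\qquad
\V v^\partial|_{e_i}-\V v^\circ=\frac1{|e_i|}\int_K(\nabla_w\V v)\bphi_i.
\]
As $\|\bphi_i\|_K^2/|e_i|\le Ch$, the first bound in \eqref{lift} follows.
For $\V v=Q_h\V w$ it gives $\|\Pi_h\V w-\Qo\V w\|\le Ch|\V w|_1$, and \eqref{poincare} yields the second.
\end{proof}

The projection property and \eqref{poincare} imply
\begin{equation}
\label{approx}
\|\nabla\V w-\nabla_wQ_h\V w\|\le Ch|\V w|_2,\qquad\forall\V w\in H^2(\Omega)^d.
\end{equation}
For $q\in W_h$ of mean zero, the lemma and \eqref{bogovskii} show that $\mathcal B_hq=Q_h\mathcal Bq\in\V V_h^0$ satisfies
\begin{equation}
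\label{rightinv}
\nabla_w\cdot\mathcal B_hq=q,\qquad\|\nabla_w\mathcal B_hq\|\le C\|q\|.
\end{equation}

It follows that \eqref{scheme} is uniquely solvable.
Indeed, the integral of its second equation over $\Omega$ holds automatically, so the system is square when $p_h$ has mean zero.
For zero data, the choice $\V v=\V u_h$ gives $\nabla_w\V u_h=0$.
By \eqref{wgrad}, all element and facet values of $\V u_h$ then coincide, so $\V u_h=0$.
The choice $\V v=\mathcal B_hp_h$ gives $p_h=0$.

Define the errors $\V e_h=Q_h\V u-\V u_h$ and $\xi_h=(\Qo p-p_h)/\mu$.
Then $\xi_h$ has mean zero, $\nabla_w\cdot\V e_h=-r_h$, and $\V e_h^\partial=\dl$ on $\bd$.

\begin{lem}
\label{lem:energy}
For all $\V v\in\V V_h^0$,
\begin{equation}
\label{erroreq}
(\nabla_w\V e_h,\nabla_w\V v)-(\xi_h,\nabla_w\cdot\V v)=\mathcal R(\V v):=(\nabla\V u,\nabla_w\V v)+(\Delta\V u,\La\V v).
\end{equation}
Moreover,
\begin{equation}
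\label{energy}
\|\nabla_w\V e_h\|+\|\xi_h\|\le C\big(h\|\V u\|_2+|\alpha_h|+\eta_h\big).
\end{equation}
\end{lem}

\begin{proof}
The field $\La\V v$ has zero normal trace on $\bd$, so \eqref{stokes} and \eqref{wdiv} give
$(\V f,\La\V v)=-\mu(\Delta\V u,\La\V v)-(\Qo p,\nabla_w\cdot\V v)$.
Insert this in \eqref{scheme} and use $(\nabla_wQ_h\V u,\nabla_w\V v)=(\nabla\V u,\nabla_w\V v)$ to obtain \eqref{erroreq}.
By \eqref{green} with $\tau=\nabla\V u$, and by \eqref{lift},
\[
|\mathcal R(\V v)|=\big|(\nabla\V u-\Pi_h\nabla\V u,\nabla_w\V v)+(\Delta\V u,\La\V v-\V v^\circ)\big|
\le Ch\|\V u\|_2\|\nabla_w\V v\|.
\]

Let $\V z$ attain the minimum defining $\eta_h$.
Since $\V e_h-\V z\in\V V_h^0$, the function $q=\nabla_w\cdot(\V e_h-\V z)=-r_h-\nabla_w\cdot\V z$ has mean zero.
By \eqref{rightinv}, $\V v=\V e_h-\V z-\mathcal B_hq$ lies in $\V V_h^0$ and satisfies
\[
\nabla_w\cdot\V v=0,\qquad\|\nabla_w(\V e_h-\V v)\|\le C(|\alpha_h|+\eta_h).
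\]
Testing \eqref{erroreq} with $\V v$ and with $\mathcal B_h\xi_h$ gives
\[
\|\nabla_w\V v\|^2=\mathcal R(\V v)-(\nabla_w(\V e_h-\V v),\nabla_w\V v),\qquad
\|\xi_h\|^2=(\nabla_w\V e_h,\nabla_w\mathcal B_h\xi_h)-\mathcal R(\mathcal B_h\xi_h).
\]
The first identity bounds $\|\nabla_w\V v\|$, and hence $\|\nabla_w\V e_h\|$, by the right-hand side of \eqref{energy}.
The second then bounds $\|\xi_h\|$.
\end{proof}

The next lemma is needed only for the second-order estimate.

\begin{lem}
\label{lem:gain}
Let $\V F\in H^1(\Omega)^d$, $\phi\in H^1(\Omega)$, and $\V\Psi\in H_0^1(\Omega)^d$ with $\nabla\cdot\V\Psi=0$. Then
\[
|(\V F+\nabla\phi,\V\Psi-\Pi_h\V\Psi)|\le Ch^2|\V F|_1|\V\Psi|_1.
\]
\end{lem}

\begin{proof}
The field $\V y=\V\Psi-\Pi_h\V\Psi$ is divergence-free with zero normal trace on $\bd$, so $(\nabla\phi,\V y)=0$.
The term $(\V F-\Qo\V F,\V y)$ obeys the bound by \eqref{poincare} and \eqref{lift}. It remains to treat $(\Qo\V F,\V y)$.

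Let $\V x_e$ be the barycenter of a facet $e$.
On $e$, both $\V y\cdot\V n$ and $\V x-\V x_e$ have mean zero, and $\Pi_h\V\Psi\cdot\V n$ is constant. Therefore
\[
\int_K\V y=\int_{\partial K}\V x\,(\V y\cdot\V n)=\sum_{e\subset\partial K}\V m_{K,e},
\qquad\V m_{K,e}=\int_e(\V x-\V x_e)(\V\Psi\cdot\V n).
\]
The moment $\V m_{K,e}$ vanishes on boundary facets and has opposite values on the two sides of an interior facet.
It does not change when a constant is subtracted from $\V\Psi$. Thus
\[
|(\Qo\V F,\V y)|
=\Big|\sum_K\sum_{e\subset\partial K}(\langle\V F\rangle_K-\langle\V F\rangle_e)\cdot\V m_{K,e}\Big|
\le h\sum_K\|\V F-\langle\V F\rangle_K\|_{\partial K}\|\V\Psi-\langle\V\Psi\rangle_K\|_{\partial K},
\]
and \eqref{poincare} finishes the proof.
\end{proof}

\begin{thm}
\label{thm:main}
Let $\V u\in H^2(\Omega)^d$ and $p\in H^1(\Omega)$ solve \eqref{stokes}, and let $\V u_h$ and $p_h$ solve \eqref{scheme}
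with any facetwise constant $\V g_h$. Then
\begin{align}
\|p-p_h\|&\le Ch\big(\|\V f\|+\mu\|\V u\|_2\big)+C\mu\big(|\alpha_h|+\eta_h\big),\label{T1}\\
\|\nabla\V u-\nabla_w\V u_h\|&\le Ch\|\V u\|_2+C\big(|\alpha_h|+\eta_h\big),\label{T2}\\
\|\V u-\V u_h^\circ\|&\le Ch\|\V u\|_2+C\big(|\alpha_h|+\eta_h+\|\dl\|_\bd\big).\label{T3}
\end{align}
If $\Omega$ is convex and $\Delta\V u=\V F+\nabla\phi$ with $\V F\in H^1(\Omega)^d$ and $\phi\in H^1(\Omega)$, then also
\begin{equation}
\|\Qo\V u-\V u_h^\circ\|\le Ch^2\big(\|\V u\|_2+|\V F|_1\big)+C\big(|\alpha_h|+\|\dl\|_\bd\big).\label{T4}
\end{equation}
For admissible $\V g_h$, the terms containing $\alpha_h$, $\eta_h$, and $\dl$ may be deleted from \eqref{T1}--\eqref{T3}.
For admissible $\V g_h$, convex $\Omega$, and $\V u\in H^3(\Omega)^d$, we have $\|\Qo\V u-\V u_h^\circ\|\le Ch^2\|\V u\|_3$.
\end{thm}

\begin{proof}
Estimates \eqref{T1} and \eqref{T2} follow from \eqref{energy}, \eqref{approx}, and
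$\|p-\Qo p\|\le Ch\|\nabla p\|=Ch\|\V f+\mu\Delta\V u\|$.

For the other two, let $\tau$ be any matrix field with $-\nabla\cdot\tau=\V e_h^\circ$ and $\|\tau\|_1\le C\|\V e_h^\circ\|$.
The Green formula \eqref{green} and the trace theorem give
\begin{equation}
\label{L2}
\|\V e_h^\circ\|^2=(\Pi_h\tau,\nabla_w\V e_h)-(\tau\V n,\dl)_\bd
\le(\Pi_h\tau,\nabla_w\V e_h)+C\|\dl\|_\bd\|\V e_h^\circ\|.
\end{equation}
Such a field always exists: if a component $q$ of $\V e_h^\circ$ has mean $\bar q$, take $-\mathcal B(q-\bar q)-\bar q\,\V x/d$ as the corresponding row.
Since $\|\Pi_h\tau\|\le C\|\tau\|_1$, we obtain $\|\V e_h^\circ\|\le C(\|\nabla_w\V e_h\|+\|\dl\|_\bd)$.
With \eqref{energy} and \eqref{poincare}, this proves \eqref{T3}.

On a convex domain, \eqref{regularity} allows the choice $\tau=\nabla\V\Psi-\psi I$, where $(\V\Psi,\psi)$ solves \eqref{stokes}
with viscosity $1$, force $\V e_h^\circ$, and zero boundary values.
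Put $\tau_h=\nabla_wQ_h\V\Psi-(\Qo\psi)I$.
Then $\|\Pi_h\tau-\tau_h\|\le Ch\|\V e_h^\circ\|$ by \eqref{lift}, \eqref{approx}, and \eqref{poincare}.
As $Q_h\V\Psi\in\V V_h^0$ has zero weak divergence, \eqref{erroreq} gives
\[
(\Pi_h\tau,\nabla_w\V e_h)=(\Pi_h\tau-\tau_h,\nabla_w\V e_h)+(\psi,r_h)+\mathcal R(Q_h\V\Psi).
\]
The first two terms are at most $C(h\|\nabla_w\V e_h\|+|\alpha_h|)\|\V e_h^\circ\|$.
From the third, subtract $(\nabla\V u,\nabla\V\Psi)+(\Delta\V u,\V\Psi)=0$ and use the projection property of Lemma~\ref{lem:basic}:
\begin{equation}
\label{dualres}
\mathcal R(Q_h\V\Psi)=-(\nabla\V u-\nabla_wQ_h\V u,\nabla\V\Psi-\nabla_wQ_h\V\Psi)-(\Delta\V u,\V\Psi-\Pi_h\V\Psi).
\end{equation}
By \eqref{approx} and Lemma~\ref{lem:gain}, this is at most $Ch^2(\|\V u\|_2+|\V F|_1)\|\V e_h^\circ\|$.
Now \eqref{T4} follows from \eqref{L2} and \eqref{energy}, because $h\eta_h\le C\|\dl\|_\bd$ by Lemma~\ref{lem:data}.

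The statements on admissible $\V g_h$ follow from Lemma~\ref{lem:data}, with $\V F=\Delta\V u$ and $\phi=0$ in the last one.
\end{proof}

Estimate \eqref{T4} also applies to an $H^2$ velocity whenever $\V f\in H^1(\Omega)^d$, with $\V F=-\V f/\mu$ and $\phi=p/\mu$.
If $\V f$ is a gradient, we may take $\V F=0$. In that case, on a convex domain with exact facet means, \eqref{E4} holds as printed.

\section{Counterexamples}
\label{sec:examples}

The examples below show why the statement of \cite[Theorem 3.1]{HW} has to be changed.
The first two use exact facet means, so that $\alpha_h$, $\eta_h$, and $\dl$ all vanish.

\subsection{The pressure estimate}

On $\Omega=(0,1)^2$, the pair $\V u=(x_2^2,0)^T$, $p=\mu(2x_1-1)$ solves \eqref{stokes} with $\V f=0$ and $\V g=\V u|_\bd$.
Estimate \eqref{E1} would force $p_h=p$, which is impossible because $p_h$ is piecewise constant.
The bound $\mu\|\V u\|_2+\|p\|_1\le C\|\V f\|$ used to derive \eqref{E1} omits the contribution of $\V g$.

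\subsection{The second-order estimate}

A divergence-free $RT_0$ field is constant on each element.
The discrete velocity therefore depends on $\V f$ only through its element means, and this limits its accuracy for rough forces.

\begin{pro}
\label{pro:counter}
Let $\Omega$ be convex, $\mu=1$, and $\V g=\V g_h=0$.
There is $c>0$ such that, for every sufficiently small $h$, some $\V f\in L^2(\Omega)^d$ gives
\[
\|\Qo\V u-\V u_h^\circ\|\ge ch\|\V u\|_2>0.
\]
Moreover, along any sequence of meshes with $h\to0$, there is a fixed $\V f\in L^2(\Omega)^d$ for which
$\|\Qo\V u-\V u_h^\circ\|$ is not $\mathcal O(h^{1+s})$ for any $s>0$.
\end{pro}

\begin{proof}
Choose $\chi\in C_c^\infty(\Omega)$ equal to $x_2^2/2$ on a ball $B$.
Let $\V\Phi=(\partial_2\chi,-\partial_1\chi)^T$, with a zero third component if $d=3$, and set $\V f=\V\Phi-\Qo\V\Phi$.
Below, $c>0$ and $C$ may depend on $\chi$ but not on $h$.
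The first component of $\V\Phi$ is $x_2$ on $B$, so $\|\V f\|_K^2\ge ch^2|K|$ for every $K\subset B$.
For small $h$ these elements cover at least half of $B$, whence $\|\V f\|\ge ch$.

The field $\La\V u_h$ is divergence-free, hence piecewise constant, and $\Qo\V f=0$.
Thus $\|\nabla_w\V u_h\|^2=(\V f,\La\V u_h)=0$, and $\V u_h=0$.
Testing \eqref{stokes} with the divergence-free fields $\V\Phi$ and $\V u$ gives
\[
\|\V f\|^2=(\V f,\V\Phi)=-(\V u,\Delta\V\Phi)\le C\|\V u\|,
\qquad
|\V u|_1^2=(\V f,\V u-\Qo\V u)\le Ch\|\V f\|\,|\V u|_1.
\]
Hence $\|\V u\|\ge ch\|\V f\|$, while $\|\V u-\Qo\V u\|\le Ch|\V u|_1\le Ch^2\|\V f\|$.
For small $h$ it follows that $\|\Qo\V u-\V u_h^\circ\|=\|\Qo\V u\|\ge ch\|\V f\|$, and \eqref{regularity} gives the first claim.

We have shown that the bounded linear maps $T_h:\V f\mapsto\Qo\V u-\V u_h^\circ$ on $L^2(\Omega)^d$ satisfy $\|T_h\|\ge ch$.
By the uniform boundedness principle, $h^{-1}|\log h|\,\|T_h\V f\|$ is unbounded for some fixed $\V f$. This proves the second claim.
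\end{proof}

These solutions lie in $H^2(\Omega)^d\times H^1(\Omega)$ by \eqref{regularity}, so \eqref{E4} fails even if $C$ may depend on the solution.
Adding one constant vector to $\V u$, $\V u_h$, $\V g$, and $\V g_h$ gives an example with nonzero boundary data.
The proposition applies equally to the second-order bound quoted in \cite[Lemma 2.1]{HW},
and to the case $k=0$, on simplices, of Theorem 4.5 in the arXiv version of \cite{MYZ}.
The proofs in \cite{HW,MYZ} treat $\|\Pi_h\V\Psi-\Qo\V\Psi\|$ as $\mathcal O(h^2)$, whereas their arguments give only $\mathcal O(h)$.
In our proof the corresponding term is the last one in \eqref{dualres}.

\subsection{Arbitrary boundary values}

Without an assumption on $\V g_h$, the flux $\alpha_h$ does not control the velocity error.
Since $\nabla_w\V e_h$ is a projection of $\nabla\V u-\nabla_w\V u_h$, we always have
\[
\eta_h\le\|\nabla_w\V e_h\|\le\|\nabla\V u-\nabla_w\V u_h\|.
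\]
Together with \eqref{T2}, this shows that \eqref{E2} holds if and only if $\eta_h\le C(h\|\V u\|_2+|\alpha_h|)$.
If $\dl$ is a nonzero tangential vector on one facet and zero elsewhere, then $\alpha_h=0$ and $\eta_h>0$,
and scaling $\dl$ violates this condition.
Similarly, a constant $\dl$ has $\alpha_h=\eta_h=0$ but shifts $\V u_h$ by $-\dl$.
Hence the term $\|\dl\|_\bd$ cannot in general be deleted from \eqref{T3} or \eqref{T4}.

\section{Conclusions}
\label{sec:conclusions}

The error analysis of the modified scheme \eqref{scheme} rests on the Green formula \eqref{green} and a right inverse of the divergence.
For admissible boundary values and solutions in $H^2\times H^1$, these give first-order convergence of the velocity,
its gradient, and the pressure on any Lipschitz polygon or polyhedron.
A cancellation between neighboring elements gives second-order convergence of the element means of the velocity
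when, in addition, the domain is convex and the velocity is in $H^3$.
Estimates \eqref{E1} and \eqref{E4} do not hold in their printed form.
Under the hypotheses just listed, the conclusion of \cite{HW} stands: enforcing consistency costs no order of accuracy.

\begin{thebibliography}{99}

\bibitem{BLMS}
C.~Brennecke, A.~Linke, C.~Merdon, and J.~Sch\"oberl.
Optimal and pressure-independent $L^2$ velocity error estimates for a modified Crouzeix--Raviart Stokes element with BDM reconstructions.
\emph{J. Comput. Math.}, 33:191--208, 2015.

\bibitem{BS}
S.~C. Brenner and L.~R. Scott.
\emph{The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{Dauge}
M.~Dauge.
Stationary Stokes and Navier--Stokes systems on two- or three-dimensional domains with corners. Part I: Linearized equations.
\emph{SIAM J. Math. Anal.}, 20:74--97, 1989.

\bibitem{DGL}
R.~G. Dur\'an, L.~Gastaldi, and A.~L. Lombardi.
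Analysis of finite element approximations of Stokes equations with non-smooth data. arXiv:1912.04962, 2019.

\bibitem{EST}
F.~Eickmann, L.~R. Scott, and T.~Tscherpel.
Scott--Vogelius element and iterated penalty method for inhomogeneous Dirichlet boundary conditions. arXiv:2509.17899, 2025.

\bibitem{GR}
V.~Girault and P.-A. Raviart.
\emph{Finite Element Methods for Navier--Stokes Equations}. Springer, 1986.

\bibitem{HW}
W.~Huang and Z.~Wang.
Consistency enforcement for the iterative solution of weak Galerkin finite element approximation of Stokes flow.
arXiv:2412.09865, 2024.

\bibitem{KO}
R.~B. Kellogg and J.~E. Osborn.
A regularity result for the Stokes problem in a convex polygon.
\emph{J. Funct. Anal.}, 21:397--431, 1976.

\bibitem{LV}
P.~L. Lederer and T.~Vock.
Pressure-robustness by commuting interpolation operators for Stokes discretizations with continuous pressures.
arXiv:2609.18657, 2026.

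\bibitem{Linke}
A.~Linke.
On the role of the Helmholtz decomposition in mixed methods for incompressible flows and a new variational crime.
\emph{Comput. Methods Appl. Mech. Engrg.}, 268:782--800, 2014.

\bibitem{LMW}
A.~Linke, C.~Merdon, and W.~Wollner.
Optimal $L^2$ velocity error estimate for a modified pressure-robust Crouzeix--Raviart Stokes element.
\emph{IMA J. Numer. Anal.}, 37:354--374, 2017.

\bibitem{MYZ}
L.~Mu, X.~Ye, and S.~Zhang.
A stabilizer-free, pressure-robust, and superconvergence weak Galerkin finite element method for the Stokes equations on polytopal mesh.
\emph{SIAM J. Sci. Comput.}, 43:A2614--A2637, 2021. arXiv:2011.01458.

\bibitem{WY}
J.~Wang and X.~Ye.
A weak Galerkin finite element method for second-order elliptic problems.
\emph{J. Comput. Appl. Math.}, 241:103--115, 2013.

\bibitem{WWL}
Z.~Wang, R.~Wang, and J.~Liu.
Robust weak Galerkin finite element solvers for Stokes flow based on a lifting operator.
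\emph{Comput. Math. Appl.}, 125:90--100, 2022.

\bibitem{ZL}
T.~Zhang and T.~Lin.
A stable weak Galerkin finite element method for Stokes problem. arXiv:1801.09190, 2018.

\end{thebibliography}

\end{document}
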